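# An Iterated Logarithm in the Gram Matrix Bound for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Williamson, Shawe-Taylor, Schölkopf and Smola bounded the error of a classifier with margin $\gamma$ on $m$ examples using the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the Gram matrix. In their bound each leading eigenvalue contributes its logarithm. We determine how far this can be improved for the hard margin support vector machine without bias term. The logarithm can be replaced by an iterated logarithm, and the iterated logarithm cannot be removed. For example, if $3\le k\le\sqrt m$, the worst case error on samples with $\lambda_1\le 4m\gamma^2$ and $\lambda_{k+1}\le k\gamma^2$ is, at constant confidence, of order $k\log\log m/m$. For data of rank $k$ it is $O(k/m)$. In general we give an explicit function $D$ of the observed ratios $\lambda_i/\gamma^2$ such that the error is $O((D+\log(1/\delta))/m)$ with probability $1-\delta$. Up to constants, no monotone function with this property is smaller at any spectrum whose three largest ratios are equal and at least $4m$ and which meets a mild volume condition.

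**Index Terms:** support vector machines, Gram matrix, data-dependent bounds, lower bounds, sample complexity.

## 1 Introduction

Two parameters are traditionally used to explain why the maximal margin hyperplane generalizes, and the best rate is now known for each. On separable data in dimension $d$ its error is $O(d/m)$ [3]. On data of radius $R$ and margin $\gamma$ its error is $O(R^2/(\gamma^2m))$ [8]. Neither rate contains a logarithm, although one is unavoidable in bounds that cover all hyperplanes of a given margin [7, 10].

Kernel data are typically not low dimensional, but they often lie close to a low dimensional subspace. The spectrum of the Gram matrix records this. Williamson *et al.* [15, Theorem 5.2] turned the spectrum into an error bound of order $U\log^2m/m$, where, apart from constants,

$$U=k+\sum_{i\le k}\log\frac{\lambda_i\log m}{k\gamma^2}$$

and $k$ is the first index with $\lambda_{k+1}\lesssim k\gamma^2/\log m$. Later spectral results take other forms. Local Rademacher bounds [1, 2] assume a bounded kernel and involve sums over the tail of the spectrum. The mistake bound of the second-order perceptron [4] again contains a sum of logarithms of eigenvalues. Sabato *et al.* [13] characterise sample complexity by the covariance spectrum for a family of sub-Gaussian distributions.

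The two sharp rates above suggest that, for the support vector (SV) machine itself, every logarithm in [15] is an artefact and the effective dimension $k$ can simply stand in for $d$. We show that this is false, and that it fails by an iterated logarithm. Throughout we consider hard margin machines without bias term.

The central result is the lower bound of Theorem 4.1. It prescribes a ceiling for every ratio $\lambda_i/\gamma^2$, subject to the two conditions mentioned in the abstract, and constructs a distribution on which the SV machine errs often while the sample respects the ceilings. In the simplest case, three dimensional separable data are supplemented by features so small that $\lambda_4/\gamma^2\to0$. These features raise the error from order $1/m$ to order $\log\log m/m$. Theorem 3.5 is the matching upper bound. It holds for all distributions, needs no bound on the radius, and contains the $O(d/m)$ rate as a special case.

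The upper bound borrows three ideas. The reduction to counting deletion sets is that of Hanneke and Kontorovich [8]. We count them by the disjoint events argument behind Tuza's inequality for set pairs [14]. The main lemma adapts the Minkowski subtraction argument of Reis and Rothvoss [12]. The lower bound uses the familiar device of softening a constraint by an extra coordinate [6]. An iterated logarithm also appears in a lower bound on the total sensitivity of the Huber loss [11], which we do not use.

## 2 Background Results

Inputs lie in a separable Hilbert space, for instance the feature space of a Mercer kernel. We represent a labelled example $(x,y)$, $y\in\{-1,1\}$, by $z=yx$, and write $P$ for the law of $z$. Any law of $z$ can be realised with balanced labels by drawing $y$ at random and setting $x=yz$. The symbol $\log$ refers to base 2, and $1_T$ is the indicator vector of $T$.

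A sample $\mathbf z=(z_1,\dots,z_m)$ is *separable* if some $w$ satisfies $\langle w,z_j\rangle\ge1$ for all $j$. The SV machine returns the shortest such vector $w(\mathbf z)$, and its margin is $\gamma=1/\|w(\mathbf z)\|$. The error of $w$ is $\mathrm{er}_P(w)=P\{z:\langle w,z\rangle\le0\}$. Error bounds are asserted only for separable samples. By the Karush–Kuhn–Tucker conditions, a feasible $w$ equals $w(\mathbf z)$ if and only if

$$w=\sum_j\alpha_jz_j,\qquad \alpha_j\ge0,\qquad \langle w,z_j\rangle=1\ \text{ whenever }\alpha_j>0.\tag{1}$$

In that case $\sum_j\alpha_j=\|w\|^2$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the Gram matrix $[\langle z_i,z_j\rangle]$. They do not depend on the labels. We will use Weyl's inequality [9]: for symmetric matrices, $\lambda_{i+j-1}(G+G')\le\lambda_i(G)+\lambda_j(G')$.

**Definition 2.1 (Spectra)** *A* spectrum *is a sequence $\mu_1\ge\dots\ge\mu_m\ge0$, with the convention $\mu_{m+1}=0$. Its* effective dimension *is the least integer $k^\star\ge1$ with $\mu_{k^\star+1}\le k^\star$. The spectrum of a separable sample is $\mu(\mathbf z)=(\lambda_i/\gamma^2)_{i\le m}$. Spectra are compared coordinatewise.*

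Since $\sum_j\langle w(\mathbf z),z_j\rangle^2\ge m$, we always have $\mu_1(\mathbf z)\ge m$. The next definition gives the quantity that will replace $U$.

**Definition 2.2 (Spectral Complexity)** *For a spectrum $\mu$ and real $k,L\ge1$, let*

$$A(k,L)=\left|\{i:\mu_i>ke^{-L}\}\right|,\qquad B(k,L)=\sum_{i:\,\mu_i>ke^{L}}\log\frac{\ln(\mu_i/k)}{L},$$

*and define*

$$D(\mu)=\inf_{k,L\ge1}\big(k+A(k,L)+B(k,L)\big).$$

Clearly $D\ge1$, and $D$ is nondecreasing in each $\mu_i$.

**Lemma 2.3 (Elementary Estimates)** *If $\mu$ has $d$ nonzero entries, then $D(\mu)\le d+1$. Moreover,*

$$\frac{k^\star}{2}\le D(\mu)\le4k^\star+B(k^\star,1)=4k^\star+\sum_{i:\,\mu_i>ek^\star}\log\ln\frac{\mu_i}{k^\star},\tag{2}$$

*and for $1\le L\le L'$,*

$$B(k^\star,L)\le B(k^\star,L')+k^\star\log(L'/L).\tag{3}$$

**Proof** For the first claim take $k=1$ and $L$ large. For the left side of (2), either $k\ge\max(1,k^\star-1)\ge k^\star/2$, or else $\mu_{k^\star}>k^\star-1>k$ and $A(k,L)\ge k^\star$. At most $k^\star$ entries exceed $k^\star$. This gives (3), and the choice $k=ek^\star$, $L=1$ gives the right side of (2). ∎

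## 3 Upper Bounds from Deletion Sets

In this section we bound the error by $D$. The plan is to show that a sparse random subset of the sample has a reasonable chance of containing no group of points that a competing hyperplane could afford to misclassify. We first treat a finite dimensional question: can the weight carried by a set of vectors be passed to the others at a cost proportional to the size of the set?

Fix $p=e^{-12}/4$. A *$p$-random* set contains each index independently with probability $p$.

**Definition 3.1 (Removable Sets)** *Given vectors $x_1,\dots,x_N$, a set $T$ of indices is* removable *if there is $g\in\mathbb R^N$ with*

$$\sum_jg_jx_j=0,\qquad g_j\le-2\ \ (j\in T),\qquad g_j\ge-1\ \ (j\notin T),\qquad\|g\|_2^2\le27|T|.$$

**Lemma 3.2 (Random Sets are Removable)** *Suppose $x_1,\dots,x_N$ span a space of dimension at most $r$. With probability at least $2^{-24r}$, every subset of a $p$-random set is removable.*

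**Proof** If all $x_j$ vanish, take $g=-2\cdot1_T$. Otherwise we may assume that they span $\mathbb R^r$, with $r\ge1$.

**Part 1.** We use a weighted form of the volume argument in [12, Section 3]. Give $\mathbb R^r\times\mathbb R$ the measure $d\nu=e^{-t}\,dy\,dt$. Put $a_j=(x_j,1)$ and

$$K=\Big\{\Big(\sum_jc_jx_j,\ t\Big):\ \|c\|_\infty\le1,\ t\ge\|c\|_1\Big\}.$$

This set is closed and convex, it contains the sum of segments $\sum_j[0,a_j]$, and $0<\nu(K)<\infty$. Let $W'$ be $2p$-random. Starting from $K_0=K$, define

$$K_j=\begin{cases}K_{j-1}\cap(K_{j-1}-12a_j)&\text{if }j\in W',\\ K_{j-1}+[0,a_j]&\text{otherwise.}\end{cases}$$

By induction, $K_j+12\sum_{i\in T}a_i\subseteq K+\sum_{i\le j}[0,a_i]$ whenever $T\subseteq W'\cap\{1,\dots,j\}$. Hence

$$K_N+12\sum_{i\in T}a_i\subseteq2K\qquad\text{for all }T\subseteq W'.\tag{4}$$

Consider a line $\{(y+tx_j,t):t\in\mathbb R\}$ that meets $K_{j-1}$ in the range $t_1\le t\le t_2$, where $t_2$ may be infinite. This chord has weight $e^{-t_1}-e^{-t_2}$. Step $j$ either lowers $t_2$ by 12, possibly emptying the chord, or raises it by 1. The expected new weight is therefore at least

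$$e^{-t_1}-e^{-t_2}\big(2pe^{12}+e^{-1}\big)\ge e^{-t_1}-e^{-t_2}.$$

Integrating over $y$ and iterating gives $E\,\nu(K_N)\ge\nu(K)$.

By scaling, $\int_{2K}e^{-t/2}\,dy\,dt=2^{r+1}\nu(K)$. Thus $\nu(2K)\le2^{r+1}\nu(K)$, and

$$\nu(2K\cap\{t>5r\})\le e^{-5r/2}\,2^{r+1}\nu(K)\le\nu(K)/2.$$

Since $K_N\subseteq2K$, it follows that with probability at least $2^{-r-2}\ge2^{-3r}$ the set $K_N$ contains a point $(y_0,t_0)$ with $t_0\le5r$. Fix such an outcome.

**Part 2.** For $T\subseteq W'$ let

$$\psi(T)=\min\Big\{\|c\|_2^2:\ \|c\|_\infty\le2,\ \sum_jc_jx_j=y_0+12\sum_{j\in T}x_j\Big\}.$$

By (4) there is a feasible $c$ with $\|c\|_1\le5r+12|T|$. Hence $\psi(T)\le10r+24|T|$.

It remains to eliminate the term $10r$. Let $T_0$ maximise $\psi(T)-48|T|$ over subsets of $W'$. The maximum is nonnegative, so $24|T_0|\le10r$ and $\psi(T_0)\le20r$. Let $c^0$ attain $\psi(T_0)$, and set $V=T_0\cup\{j:|c^0_j|>1\}$. Then $|V|\le21r$.

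Take $T\subseteq W'\setminus V$. Let $c^1$ attain $\psi(T_0\cup T)$ and put $d=c^1-c^0$. The choice of $T_0$ gives $\|c^1\|_2^2\le\|c^0\|_2^2+48|T|$.

For small $\epsilon>0$, the vector $c^0+\epsilon(d-12\cdot1_T)$ is feasible for $\psi(T_0)$. Indeed, it satisfies the linear constraint, off $T$ it is a convex combination of $c^0$ and $c^1$, and on $T$ we have $|c^0_j|\le1$. The minimality of $c^0$ therefore gives $\langle c^0,d\rangle\ge12\sum_{j\in T}c_j^0\ge-12|T|$, and so

$$\|d\|_2^2=\|c^1\|_2^2-\|c^0\|_2^2-2\langle c^0,d\rangle\le72|T|.$$

Since $\|d\|_\infty\le4$ and $(\sqrt{72}+12)^2/16<27$, the vector $g=(d-12\cdot1_T)/4$ shows that $T$ is removable.

**Part 3.** Keep each element of $W'$ with probability $1/2$. The resulting set is $p$-random. Given an outcome as in Part 1, it avoids $V$ with probability at least $2^{-21r}$. ∎

**Definition 3.3 (Safe Sets)** *A set $W$ of indices is* safe *for a separable sample $\mathbf z$ if there are no nonempty $T\subseteq W$ and vector $w'$ such that $\|w'\|\le\|w(\mathbf z)\|$, $\langle w',z_j\rangle\le0$ for $j\in T$, and $\langle w',z_j\rangle\ge1$ for all $j\notin T$.*

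The iterated logarithm enters in the next proof. We group the support vectors by the size of their multipliers, and the group boundaries can be taken to decrease doubly exponentially.

**Proposition 3.4 (Random Sets are Safe)** *A $p$-random set is safe for a separable sample $\mathbf z$ with probability at least $\exp(-100D(\mu(\mathbf z)))$.*

**Proof** Rescale so that $w=w(\mathbf z)$ has norm 1. The Gram matrix then has eigenvalues $\mu_i$, and the multipliers in (1) sum to 1. Write $\alpha(T)=\sum_{j\in T}\alpha_j$, and fix $k,L\ge1$.

**Part 1.** Put $\beta=1/250$, $b_0=\beta$ and $t_0=e^{-L}$. For $l\ge1$ put

$$L_l=(3/2)^{l-1}L,\qquad b_l=\beta e^{-L_l},\qquad t_l=e^{L_l/4}.$$

The numbers $\epsilon_l=t_lb_l^2/b_{l+1}$ equal $\beta$ for $l=0$ and $\beta e^{-L_l/4}$ for $l\ge1$. Since $L_l\ge(l+1)/2$,

$$\sum_{l\ge0}\epsilon_l\le9\beta\le1/27.\tag{5}$$

Divide the indices with $\alpha_j>0$ into the sets

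$$J_*=\{j:k\alpha_j>b_0\},\qquad J_l=\{j:b_{l+1}<k\alpha_j\le b_l\}\quad(l\ge0).$$

Then $|J_*|\le250k$. Let $\Pi_l$ be the spectral projection of $\sum_jz_j\otimes z_j$ for the eigenvalues exceeding $kt_l$, and let $r_l$ be its rank. For all coefficient vectors $c$,

$$\Big\|(I-\Pi_l)\sum_jc_jz_j\Big\|^2\le kt_l\|c\|_2^2.\tag{6}$$

We have $r_0=A(k,L)$. An eigenvalue counts towards $r_l$ with $l\ge1$ only if $(3/2)^{l-1}<4\ln(\mu_i/k)/L$. This requires $\mu_i>k$, and it holds for at most $5+2\max\{0,\log(\ln(\mu_i/k)/L)\}$ values of $l$. Hence

$$\sum_{l\ge0}r_l\le6A(k,L)+2B(k,L).$$

Let $W$ be $p$-random. Apply Lemma 3.2 in each $J_l$ to the vectors $\alpha_j\Pi_lz_j$. By independence, with probability at least

$$(1-p)^{250k}\,2^{-24\sum_lr_l}\ge2^{-144(k+A(k,L)+B(k,L))},\tag{7}$$

the set $W$ avoids $J_*$ and every subset of every $W\cap J_l$ is removable.

**Part 2.** We show that such a $W$ is safe. Suppose $T$ and $w'$ are as in Definition 3.3, and put $v=w'-w$. From $\|w'\|\le\|w\|$ we get $\langle w,v\rangle\le-\|v\|^2/2$. For indices with $\alpha_j>0$, we have $\langle v,z_j\rangle\le-1$ on $T$ and $\langle v,z_j\rangle\ge0$ off $T$.

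Define $g$ on each $J_l$ to be a witness that $T\cap J_l$ is removable, and let it vanish elsewhere. Put $\zeta_l=\sum_{j\in J_l}g_j\alpha_jz_j$ and $\zeta=\sum_l\zeta_l$. Since $\Pi_l\zeta_l=0$, inequality (6) gives

$$\|\zeta_l\|^2\le kt_l(b_l/k)^2\cdot27|T\cap J_l|\le27\epsilon_l\,\alpha(T\cap J_l).$$

By (5) and the Cauchy–Schwarz inequality, $\|\zeta\|^2\le\alpha(T)$. Now $1+g_j\le-1$ for $j\in T$ with $\alpha_j>0$, and $1+g_j\ge0$ off $T$. Therefore

$$\alpha(T)\le\sum_j\alpha_j(1+g_j)\langle v,z_j\rangle=\langle w,v\rangle+\langle\zeta,v\rangle\le-\frac{\|v\|^2}{2}+\alpha(T)+\frac{\|v\|^2}{4}.$$

Thus $w'=w$, which is impossible because $T$ is nonempty. Finally, optimise (7) over $k$ and $L$ and use $144\ln2<100$. ∎

**Theorem 3.5 (Generalization Bound via Spectral Complexity)** *There is an absolute constant $C$ with the following property. For every $P$, $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $m$ independent examples $\mathbf z$, if $\mathbf z$ is separable then*

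$$\mathrm{er}_P(w(\mathbf z))\le\frac Cm\Big(D(\mu(\mathbf z))+\ln\frac1\delta\Big).$$

**Proof** Fix positive integers $\phi$ and $q$, and a sequence of $m+q$ examples. Call a set $T$ of $q$ indices a *deletion set* if the other $m$ examples form a separable sample with $D\le\phi$ whose solution $w_T$ satisfies $\langle w_T,z_j\rangle\le0$ for all $j\in T$.

Let $W$ be a $p$-random subset of all $m+q$ indices. For a deletion set $T$, let $E_T$ be the event that $T\subseteq W$ and $W\setminus T$ is safe for the sample with $T$ deleted. By Proposition 3.4, $E_T$ has probability at least $p^qe^{-100\phi}$.

These events are disjoint. Indeed, if $T\ne T'$ are deletion sets contained in $W$ and $\|w_{T'}\|\le\|w_T\|$, then $T'\setminus T$ and $w_{T'}$ show that $W\setminus T$ is not safe. So there are at most $p^{-q}e^{100\phi}$ deletion sets.

Now draw the examples independently. By exchangeability, all $q$-sets are equally likely to be deletion sets. Considering the last $q$ indices, as in [8], we obtain

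$$E\big[\mathrm{er}_P(w(\mathbf z))^q;\ \mathbf z\text{ separable},\ D\le\phi\big]\le\frac{p^{-q}e^{100\phi}}{\binom{m+q}{q}}\le e^{100\phi}\Big(\frac q{pm}\Big)^q.$$

Choose $q=\lceil101\phi+\ln(1/\delta)\rceil$. By Markov's inequality, the probability that $D\le\phi$ and the error exceeds $eq/(pm)$ is at most $\delta e^{-\phi}$. Sum over $\phi\ge1$, and apply the resulting statement with $\phi=\lceil D\rceil\le2D$. ∎

The proof gives $C=203e/p$, which we have made no effort to reduce. By (2), the theorem removes the factor $\log^2m$ from the bound of [15] and replaces each logarithm in $U$ by an iterated one. Unlike that bound, it concerns only the maximal margin hyperplane.

The parameter $L$ gives a further saving for rapidly decaying spectra. If $\mu_i=Me^{-i}$ with $M$ polynomial in $m$, then $k=1$ and $L=\ln M$ give $D\le1+2\ln M$, whereas $U$ is of order $\ln^2M$.

## 4 Lower Bounds for a Prescribed Spectrum

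We now show that Theorem 3.5 cannot be improved. For $m\ge3$, call a spectrum *admissible* if

$$\mu_1=\mu_2=\mu_3\ge4m\qquad\text{and}\qquad\sum_{i:\,\mu_i>k^\star}\ln(\mu_i/k^\star)\le m.\tag{8}$$

Recall that every sample has $\mu_1\ge m$. The second condition excludes only spectra for which $U$ is at least of order $m$. An admissible spectrum has $3\le k^\star\le m$.

**Theorem 4.1 (Lower Bound via Spectral Complexity)** *Let $\mu$ be admissible and $0<\eta\le1/8$. There is a distribution $P$ with finite, separable support such that, with probability at least $\frac12(1-\eta)^{k^\star}$ over $m$ independent examples,*

$$\mu(\mathbf z)\le\mu\qquad\text{and}\qquad\mathrm{er}_P(w(\mathbf z))\ge c_\eta\frac{D(\mu)}m,$$

*where $1/c_\eta=20200\,\big(1+\log\ln\log(1/\eta)\big)$.*

The choice $\eta=1/(8k^\star)$ gives probability at least $2/5$, at the cost of a factor of order $\log\log\log k^\star$ when $k^\star$ is large. A constant $\eta$ costs only a constant factor, and this suffices for optimality (Corollary 4.4). All the examples use the linear kernel on a finite set, so they also limit any improvement of [15, Theorem 5.2].

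The theorem combines two constructions. The first is a variant of the standard rare points example [5].

**Lemma 4.2 (The Effective Dimension is Necessary)** *For admissible $\mu$ there is a distribution with finite, separable support for which, with probability at least $1/2$, we have $\mu(\mathbf z)\le\mu$ and $\mathrm{er}_P(w(\mathbf z))\ge k^\star/(50m)$.*

**Proof** Write $k=k^\star$, and let $e_0,\dots,e_M$ be orthonormal with $M$ large. Spread mass $k/(48m)$ uniformly over the points $-e_0+\sqrt{k/3}\,e_i$, $i\ge1$, and put the rest on $e_0$. By Markov's inequality, with probability at least $1/2$ the sample contains $N\le k/12$ of the rare points, all distinct. It then also contains $e_0$.

The solution is $e_0+2\sqrt{3/k}\sum_ie_i$, summed over the rare points seen, and its squared norm is at most 2. It misclassifies every unseen rare point, which gives the error bound.

The Gram matrix is the sum of a rank one matrix of norm $m$ and a diagonal matrix of norm at most $k/3$, and its rank is at most $N+1\le k$. So $\mu_1(\mathbf z)\le4m$, the entries with $2\le i\le k$ satisfy $\mu_i(\mathbf z)\le2k/3\le k-1<\mu_i$, and the others vanish. ∎

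The second construction carries the iterated logarithm. It is proved in Sections 4.1 and 4.2.

**Proposition 4.3 (The Iterated Logarithm is Necessary)** *Let $\mu$ be admissible, $0<\eta\le1/8$ and $L\ge\ln\log(1/\eta)$. Suppose that*

$$200k^\star\le B(k^\star,L)\le A(k^\star,L).$$

*Then there is a distribution with finite, separable support for which, with probability at least $\frac12(1-\eta)^{k^\star}$, we have $\mu(\mathbf z)\le\mu$ and $\mathrm{er}_P(w(\mathbf z))\ge B(k^\star,L)/(6400m)$.*

**Proof (Theorem 4.1)** Put $L_0=\ln\log(1/\eta)>1$. Let $L$ be the first of $L_0,2L_0,4L_0,\dots$ with $B(k^\star,L)\le A(k^\star,L)$, and write $B=B(k^\star,L)$. Such an $L$ exists because $B(k^\star,L)$ vanishes for large $L$.

If $L=L_0$, then (2) and (3) give $D\le(4+\log L_0)k^\star+B$. Otherwise $D\le k^\star+2B(k^\star,L/2)\le3k^\star+2B$. In both cases

$$D\le2B+(4+\log L_0)k^\star.$$

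Use Lemma 4.2 if $B<200k^\star$, and Proposition 4.3 otherwise. The resulting error is at least $\frac1m\max\{k^\star/50,\ B/10^4\}\ge c_\eta D/m$. ∎

**Corollary 4.4 (Optimality of $D$)** *Fix $m$ and $K\ge1$. Let $\Psi$ be a coordinatewise nondecreasing function of the spectrum. Suppose that for all $P$ and $\delta$, with probability at least $1-\delta$,*

$$\mathrm{er}_P(w(\mathbf z))\le\frac1m\Big(\Psi(\mu(\mathbf z))+K\ln\frac1\delta\Big).$$

*Then $\Psi(\mu)\ge c(K)D(\mu)-2K$ for every admissible $\mu$, where $c(K)>0$ depends only on $K$.*

**Proof** Since $\eta/c_\eta\to0$ as $\eta\to0$, we can choose $\eta$ with $4K\eta\le c_\eta/2$. Let $\delta=\frac13(1-\eta)^{k^\star}$. By (2), $\ln(1/\delta)\le2+2\eta k^\star\le2+4\eta D$. Some sample satisfies both the assumed bound and the conclusion of Theorem 4.1. Hence $c_\eta D\le\Psi(\mu)+2K+c_\eta D/2$. ∎

**Corollary 4.5 (Nearly Low Dimensional Data)** *There is $c>0$ such that, for all sufficiently large $m$ and all integers $3\le k\le\sqrt m$, some distribution with separable support satisfies, with probability at least $2/5$,*

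$$\lambda_1\le4m\gamma^2,\qquad\lambda_{k+1}\le k\gamma^2e^{-\sqrt{\ln m}},\qquad\mathrm{er}_P(w(\mathbf z))\ge c\,\frac{k\log\log m}{m}.$$

**Proof** Let the first $k$ entries of $\mu$ be $4m$ and the others $ke^{-\sqrt{\ln m}}$. For large $m$ this spectrum is admissible, with $k^\star=k$. Take $\eta=1/(8k)$ and $L=2\sqrt{\ln m}$. Then $A(k,L)=m$ and $k\log(\sqrt{\ln m}/4)\le B(k,L)\le m$, so Proposition 4.3 applies. ∎

Conversely, by Theorem 3.5 and (2), the conditions $\lambda_1\le m^{O(1)}\gamma^2$ and $\lambda_{k+1}\le k\gamma^2$ imply error $O(k\log\log m/m)$ at any fixed confidence.

### 4.1 A Tree of Constraints

We now build a planar problem in which the solution follows a path down a binary tree, and every constraint on that path which is missing from the sample ends up misclassified. Each constraint has a slack coordinate, so it acts like a spring. The springs stiffen so quickly with depth that later ones cannot release earlier ones.

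Fix $n\ge1$. The *nodes* are the binary strings $s$ of length $|s|<n$. Each node carries two *atoms*, an *anchor* $c_s$ and a *switch* $b_s$. Their *steps* are $l(c_s)=2|s|+1$ and $l(b_s)=2|s|+2$. A set $\mathcal A$ of atoms determines a *path* in $\{0,1\}^n$: start from the empty string, and at node $s$ append 1 if $b_s\in\mathcal A$ and 0 otherwise.

**Lemma 4.6 (Tree of Constraints)** *For every $R\ge10$ there are affine functions $f_a:\mathbb R^2\to\mathbb R$, one for each atom, with the following properties.*

1. *$f_a(0)<0$, and both $|f_a(0)|$ and $\|\nabla f_a\|$ are at most $2R^{25^n}$.*
2. *$f_a(\bar u)\ge1$ for all $a$, where $\bar u=(0,1/R)$.*
3. *Suppose $\mathcal A$ contains all anchors, and let $(u,\xi)\in\mathbb R^2\times\mathbb R^{2n}$ be the shortest vector with*
$$f_a(u)+\xi_{l(a)}\ge1\qquad(a\in\mathcal A).\tag{9}$$
*Then $f_b(u)+\xi_{l(b)}<0$ for every switch $b\notin\mathcal A$ on the path of $\mathcal A$.*

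**Proof**

**Part 1.** We define the functions. Put $R_l=R^{5^l}$ for $l\ge0$. Assign slopes to binary strings by

$$\theta_\emptyset=0,\qquad\theta_{s0}=\theta_s+3^{-|s|-1},\qquad\theta_{s1}=\theta_s-3^{-|s|-1}.$$

If $s'$ extends $s$, then $|\theta_{s'}-\theta_s|<\frac12 3^{-|s|}$. Give the atoms the normals $\nu(c_s)=(\theta_s,1)$ and $\nu(b_s)=(\theta_{s0},1)$. Their squared lengths lie in $[1,5/4]$.

Fix a path, and let $a_1,\dots,a_{2n}$ be the atoms on it, ordered by step. Call step $l$ *off* if $a_l$ is a switch after which the path appends 0, and *on* otherwise. Start from $u_0=0$ and $Q_0=I$, and set

$$g_l=R_l\,\nu(a_l),\qquad f_{a_l}(u)=\langle g_l,u-u_{l-1}\rangle-1.$$

At an off step, put $u_l=u_{l-1}$ and $Q_l=Q_{l-1}$. At an on step, put

$$q_l=g_l^TQ_{l-1}^{-1}g_l,\qquad\rho_l=\frac2{1+q_l},\qquad u_l=u_{l-1}+\rho_lQ_{l-1}^{-1}g_l,\qquad Q_l=Q_{l-1}+g_lg_l^T.$$

The point $u_{l-1}$ depends only on the atom $a_l$, and not on how the path continues below its node. So each $f_a$ is well defined.

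At an on step we have $\langle g_l,u_l-u_{l-1}\rangle=2-\rho_l$, and hence $f_{a_l}(u_l)=1-\rho_l$. It follows by induction that $u_l$ minimises

$$\|u\|^2+\sum_{i\le l,\ i\text{ on}}(1-f_{a_i}(u))^2,\tag{10}$$

a quadratic with Hessian $2Q_l$.

**Part 2.** We estimate the displacements. Since $I\preceq Q_l\preceq2R_l^2I$, at an on step we have $\frac12R_{l-1}^8\le q_l\le\frac54R_l^2$. Consequently

$$R_l^{-2}\le\rho_l\le1,\qquad\|u_l-u_{l-1}\|\le\rho_l\sqrt{q_l}\le3R_{l-1}^{-4}.$$

Summing gives

$$\|u_i-u_l\|\le4R_l^{-4}\qquad(0\le l\le i\le2n).\tag{11}$$

For any normal $\nu$ we have $\langle\nu,\bar u-u_{l-1}\rangle\ge R^{-1}-5R^{-4}\ge1/(2R)$. As $R_l\ge R^5$, this proves property 2.

Next, $u_1=(0,\,2R_1/(1+R_1^2))$. So $\langle\nu,u_i\rangle\ge R_1^{-1}-5R_1^{-4}>0$ for $i\ge1$, and therefore $f_a(0)\le-1$. Finally, $|f_{a_l}(0)|\le1+5R_lR^{-4}\le R_l$ and $\|g_l\|\le2R_l$. This proves property 1.

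**Part 3.** Now take the path of $\mathcal A$. Its on steps are exactly those whose atoms belong to $\mathcal A$. Put $u=u_{2n}$, and let $\xi_l=1-f_{a_l}(u)$ at on steps and $\xi_l=0$ at off steps. By (11),

$$|f_{a_l}(u)-f_{a_l}(u_l)|\le5R_l^{-3}<R_l^{-2}.$$

Hence $\xi_l>0$ at on steps. At off steps $f_{a_l}(u_l)=-1$, so $f_{a_l}(u)+\xi_l<0$, which is the inequality claimed in property 3.

It remains to show that $(u,\xi)$ is the shortest solution of (9). Stationarity in (10) gives $u=\sum_{l\text{ on}}\xi_lg_l$. Thus $(u,\xi)$ is a positive combination of the gradients of constraints that hold with equality. By the Karush–Kuhn–Tucker conditions it is optimal provided it is feasible. Since $\xi\ge0$, it suffices to prove $f_a(u)\ge1$ for every atom $a$ not on the path.

**Part 4.** Let $s$ be the last node that the path shares with the branch leading to $a$, and let $l=2|s|+2$. Write $\nu_c=\nu(c_s)$, $\nu_b=\nu(b_s)$ and

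$$Q=Q_{l-1}=Q_{l-2}+R_{l-1}^2\nu_c\nu_c^T.$$

Let $\Delta$ be the displacement $u_l-u_{l-1}$ that occurs when $b_s$ is on. It is a positive multiple of $Q^{-1}\nu_b$, and $\langle\nu_b,\Delta\rangle=(2-\rho_l)/R_l\ge1/R_l$.

The anchor forces $\Delta$ to be almost orthogonal to $\nu_c$. To see this, note first that $\nu_c^TQ^{-1}\nu_c\le R_{l-1}^{-2}$. The vector $\tau=(1,-\theta_s)$ is orthogonal to $\nu_c$, so $\tau^TQ\tau\le4R_{l-2}^2$, and

$$\nu_b^TQ^{-1}\nu_b\ge\frac{\langle\tau,\nu_b\rangle^2}{\tau^TQ\tau}\ge\frac{9^{-|s|-1}}{4R_{l-2}^2}.$$

The Cauchy–Schwarz inequality now yields

$$\frac{|\langle\nu_c,\Delta\rangle|}{\langle\nu_b,\Delta\rangle}\le\left(\frac{\nu_c^TQ^{-1}\nu_c}{\nu_b^TQ^{-1}\nu_b}\right)^{1/2}\le2\cdot3^{|s|+1}R_{2|s|}^{-4}\le\frac1{10}.\tag{12}$$

Let $\sigma=1$ if the path continues to $s1$, and $\sigma=-1$ if it continues to $s0$. The atom $a$ lies in the other subtree. By the choice of slopes, $\nu(a)=t\nu_b+(1-t)\nu_c$ with $\frac12\le\sigma t\le\frac32$. So (12) gives

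$$\sigma\langle\nu(a),\Delta\rangle\ge\Big(\frac12-\frac52\cdot\frac1{10}\Big)\frac1{R_l}=\frac1{4R_l}.$$

Let $u'$ be the point used in the definition of $f_a$. Applying (11) along both branches gives $\|u-u'-\sigma\Delta\|\le8R_l^{-4}$. Hence $\langle\nu(a),u-u'\rangle\ge1/(5R_l)$. Since $l(a)\ge l+1$,

$$f_a(u)\ge\frac{R_{l+1}}{5R_l}-1\ge1.$$

This completes the proof. ∎

### 4.2 Proof of Proposition 4.3

We place several trees in orthogonal subspaces. Each tree uses two large eigenvalues, and its depth is proportional to their iterated logarithm. Write $k=k^\star$, $A=A(k,L)$, $B=B(k,L)$ and $\omega=\log(1/\eta)\ge3$. Note that $L\ge\ln\omega>1$.

**Part 1.** We choose the depths. Let $\ell_i$ be the contribution of $\mu_i$ to $B$, so that $\ell_i=0$ for $i>k$. Put $n_j=\lfloor\ell_{3j}/10\rfloor$. Let $N\le k/3$ be the number of $j$ with $n_j\ge1$, and let $S=\sum_jn_j$.

Since $\ell_1=\ell_2=\ell_3$ and the $\ell_i$ are nonincreasing, $B\le5\sum_j\ell_{3j}$. Thus $S\ge B/50-k/3$, and

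$$2k\le B/100\le S\le B/10,\qquad2^{10n_j}L\le\ln(\mu_{3j}/k)\quad(j\le N).\tag{13}$$

**Part 2.** We define the distribution. For $j\le N$ put

$$M_j=12\,\omega\,18^{n_j},\qquad R^{(j)}=M_je^L,\qquad\kappa_j^2=\frac{ke^{-L}}{2M_j}.$$

Take the tree of Lemma 4.6 with depth $n_j$ and parameter $R^{(j)}$, and give it its own block of coordinates $\mathbb R^2\times\mathbb R^{2n_j}$. Add one further unit vector $e_0$, orthogonal to all blocks. An atom $a$ of tree $j$ becomes the point

$$z_a=f_a(0)\,e_0+\kappa_j\big(\nabla f_a,\ 1_{\{l(a)\}}\big),$$

where the second term lies in block $j$. By property 2 of Lemma 4.6, these points together with $e_0$ form a separable set.

Give each anchor of tree $j$ mass $8n_j/m$, and each switch mass $1/(16m)$. Tree $j$ then has mass at most $18^{n_j}/m$. By (13) and (8), $\sum_{j\le N}18^{n_j}\le m/2$, which also shows that $S\le m$. Put the remaining mass, at least $1/2$, on $e_0$.

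**Part 3.** Call a tree *broken* if one of its anchors is missing from the sample. Every tree has a path, determined by its sampled switches. Consider four events.

a) *For each $j$, at most $M_j$ examples fall in tree $j$.* Given the counts in the earlier trees, the count in tree $j$ is binomial with mean at most $2\cdot18^{n_j}\le M_j/6$. By the Chernoff bound it exceeds $M_j$ with probability at most $2^{-M_j}\le\eta$. So this event has probability at least $(1-\eta)^k$.

b) *The point $e_0$ is sampled.* This fails with probability at most $2^{-m}\le2^{-S}$.

c) *Fewer than $S/2$ of the $S$ switches on the paths are sampled.* There are $2^S$ choices of paths, and any $r$ specified switches are all sampled with probability at most $16^{-r}$. So this fails with probability at most $2^S16^{-S/2}=2^{-S}$.

d) *The broken trees have total depth less than $S/4$.* A specified collection of trees of total depth $r$ is entirely broken with probability at most $2^re^{-8r}\le e^{-7r}$. So this fails with probability at most $2^Se^{-7S/4}\le2^{-S}$.

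Since $S\ge2k$ and $k\ge3$, all four events hold with probability at least

$$(1-\eta)^k-3\cdot4^{-k}\ge\tfrac12(1-\eta)^k.$$

Assume from now on that they do.

**Part 4.** We bound the margin and the error. By b), the $e_0$ coordinate of $w(\mathbf z)$ is at least 1. Since every $f_a(0)$ is negative, lowering that coordinate to 1 preserves feasibility, so it equals 1. The problem then splits over the blocks. In block $j$ the solution is $\kappa_j^{-1}(u,\xi)$, where $(u,\xi)$ is the shortest solution of (9) for the sampled atoms.

Whether or not the tree is broken, property 2 shows that this block has squared norm at most $(\kappa_jR^{(j)})^{-2}\le1/k$. Hence

$$\gamma^{-2}=\|w(\mathbf z)\|^2\le2.\tag{14}$$

By c) and d), at least $S/4$ unsampled switches lie on the paths of unbroken trees. By property 3 all of them are misclassified. Therefore

$$\mathrm{er}_P(w(\mathbf z))\ge\frac S{64m}\ge\frac B{6400m}.$$

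**Part 5.** By (14), it remains to show that $\lambda_i\le\mu_i/2$ for all $i$. Put $\Gamma_j=4M_j(R^{(j)})^{2\cdot25^{n_j}}$. By a) and property 1, the sums of $f_a(0)^2$ and of $\|\nabla f_a\|^2$ over the examples in tree $j$ are each at most $\Gamma_j$. We have

$$\ln R^{(j)}=L+\ln\omega+\ln12+n_j\ln18\le8n_jL,$$

and so

$$\ln(8\Gamma_j)\le3\cdot25^{n_j}\ln R^{(j)}\le24n_j25^{n_j}L\le2^{10n_j}L.$$

By (13), $\Gamma_j\le\mu_{3j}/(8k)$.

Write the Gram matrix as $G_0+G_1+G_2$, the contributions of $e_0$, of the planar coordinates and of the slack coordinates respectively. Bounding norms by traces, we find the following.

- $G_0$ has rank one and norm at most $m+\sum_j\Gamma_j\le\mu_1/4+\mu_1/24$.
- $G_1$ is block diagonal, and its $j$th block has rank at most two and norm at most $\kappa_j^2\Gamma_j\le\mu_{3j}/8$.
- $G_2$ is block diagonal, with norm at most $\max_j\kappa_j^2M_j=ke^{-L}/2$.

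Since $ke^{-L}/2\le\mu_1/16$, adding the three norms gives $\lambda_1\le\mu_1/2$. For $i\ge2$, Weyl's inequality gives

$$\lambda_i\le\lambda_{i-1}(G_1)+ke^{-L}/2.$$

If $i\in\{2j,2j+1\}$ with $j\le N$, then $\mu_{3j}\ge k$, and the right side is at most $\mu_{3j}/8+\mu_{3j}/4\le\mu_i/2$. If $2N+2\le i\le A$, it equals $ke^{-L}/2$, which is less than $\mu_i/2$ by the definition of $A$. Finally, $\lambda_i=0$ for $i>A$, because the whole space has dimension

$$1+2N+2S\le k+B/5\le B\le A.$$

This proves the proposition. ∎

By property 2 of Lemma 4.6, the distribution remains separable when the slack coordinates are deleted. It then lives in dimension $1+2N\le k$, where the SV machine has error $O(k/m)$. The factor $\log\log m$ in Corollary 4.5 is thus caused entirely by small features that are not needed for separation.

## 5 Conclusions

For the hard margin SV machine without bias term, the Gram spectrum and the margin control the error through $D$, and no monotone function does better at an admissible spectrum, up to constants. A large eigenvalue costs an iterated logarithm, far less than the volume argument of [15] charges for it. Even so, the effective dimension cannot simply replace the dimension.

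Some questions remain. Our construction does not exploit any excess of $\mu_1$ and $\mu_2$ over $\mu_3$, so $D$ may be improvable when that excess is very large. At a fixed confidence level, Theorem 4.1 leaves a factor of order $\log\log\log k^\star$ for general admissible spectra, though Corollary 4.5 leaves none. We have not treated a free bias term, and the constants are too large for numerical use.
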